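# Private Adaptive Federated Optimization Without Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers help federated learning when coordinates have very different scales, as with long-tailed text features. Differential privacy can erase this benefit, because updates are clipped and noised before the optimizer sees them. Known remedies shape the noise using public data, side information or distributional assumptions. We show that none of these is needed in the box geometry for which AdaGrad is designed. We give a method for stateless clients that learns a per-coordinate clipping rule during training. On every bounded sequence of updates, it is within logarithmic factors of the best axis-aligned clipping ellipsoid in hindsight. We then determine, up to logarithmic factors, the optimal error of private convex optimization for *every* matrix of per-client, per-coordinate gradient bounds. Our method attains this error without knowing the matrix, while the lower bound holds even if the matrix is public. We also give nonconvex guarantees, and show that adaptivity at the server alone can lose a factor nearly linear in the dimension.

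## 1 Introduction

In federated learning (FL), a server trains a model from updates computed by clients who keep their own data. Reddi et al. (2021) proposed feeding the average update to a per-coordinate optimizer such as AdaGrad or Adam. They observed large gains on text tasks, where most words are rare and each client uses few of them. They left open how adaptivity interacts with differential privacy (DP).

The two are in tension. The usual private method clips each update to a Euclidean ball and adds the same noise to every coordinate. The largest coordinates set the noise level, and the small ones are lost. An ellipsoid can do much better than a ball, but a good ellipsoid depends on the private data. Estimating it appears circular, since the estimate must also be clipped and noised. When the dimension is large, most coordinates cannot be privately estimated at all.

We resolve this by letting clients report what they could not send. Each client transmits the part of its update that fits the current ellipsoid, together with a unit-norm *vote* for the coordinates it dropped. The server enlarges the axes that collect votes. With the right form of vote, this simple rule is nearly optimal for every pattern of gradient magnitudes.

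**Main contributions.**

- We give a private clipping rule that competes with the best axis-aligned ellipsoid in hindsight (Theorem 1). It needs no distributional assumption, and its overhead is polylogarithmic in the dimension.
- We characterize the minimax error of private convex optimization over a box, for every matrix of gradient bounds. One algorithm attains all these rates up to logarithmic factors (Theorems 2 and 3).
- We prove a nonconvex guarantee with local steps and client sampling (Theorem 4).
- We show that after clipping to a ball, no server optimizer can match these rates (Theorem 5).

**Related work.** AdaGrad is due to McMahan & Streeter (2010) and Duchi et al. (2011). Duchi et al. (2013) proved it minimax optimal for sparse data over a box, and our results are a private counterpart. Private gradient methods were developed by Bassily et al. (2014) and Abadi et al. (2016), and brought to FL by McMahan et al. (2018).

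Pichapati et al. (2019) proposed per-coordinate clipping. The closest work to ours is Asi et al. (2021), who analyze private AdaGrad with a given ellipsoid and prove worst-case lower bounds. Their ellipsoid comes from gradient moments that are known, or estimated under further assumptions. Other methods use public data or side information (Kairouz et al., 2021; Li et al., 2022), or build preconditioners from privatized statistics (Li et al., 2023; Ganesh et al., 2025; Tasnim et al., 2026). To our knowledge, none is known to compete with the best ellipsoid. Aumüller et al. (2024) and Dagan et al. (2024) adapt to centered variances in mean estimation. For unknown variances, they assume concentration and a sample size polynomial in the dimension.

We borrow several ideas. Choosing a *scalar* threshold by balancing bias against noise was studied by Amin et al. (2019) and Liu et al. (2023). Andrew et al. (2021) update such a threshold multiplicatively from noisy client reports. Spreading one unit of Euclidean weight over a user's items comes from private set union (Gopi et al., 2020). Our lower bound uses fingerprinting (Bun et al., 2014), in the form given by Steinke & Ullman (2017).

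**Notation.** Products, quotients, powers, absolute values and inequalities of vectors are coordinate-wise. For $J\subseteq[d]$, the vector $g_J$ equals $g$ on $J$ and zero elsewhere. $O(\cdot)$ hides only absolute constants.

## 2 Private Federated Learning and FedOpt

We minimize $f(x)=\frac1m\sum_{i=1}^mF_i(x)$, where client $i$ holds $F_i$. Two inputs are *neighbors* if they differ in one client's data. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(F)\in U]\le e^\varepsilon\Pr[\mathcal A(F')\in U]+\delta$ for all neighbors $F,F'$ and all events $U$.

We use the FedOpt framework of Reddi et al. (2021). In round $t=0,\dots,T-1$, the server sends $x_t$ to a fresh uniformly random cohort $\mathcal S_t$ of $S$ clients. Each takes $K$ steps of SGD from $x_t$, with learning rate $\eta_l$ and fresh unbiased stochastic (sub)gradients. Its *update* $g_i^t$ is the average of these $K$ gradients. We write $\bar g_t$ for the cohort average.

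**Assumption 1 (Bounded Gradients).** All stochastic gradients lie in $[-G,G]^d$.

The privacy overhead will depend on $G$ only logarithmically, so a crude bound suffices. The next two assumptions are used only in Theorem 4.

**Assumption 2 (Lipschitz Gradient).** $\|\nabla F_i(x)-\nabla F_i(y)\|_1\le L\|x-y\|_\infty$ for all $i,x,y$.

**Assumption 3 (Bounded Variance).** Coordinate $j$ of each stochastic gradient has variance at most $\sigma_{l,j}^2$. For all $x$, $\frac1m\sum_i[\nabla F_i(x)-\nabla f(x)]_j^2\le\sigma_{g,j}^2$.

For $s\in\mathbb R^d_{\ge0}$, define
$$E_s=\{sy:\|y\|_2\le1\},\qquad \operatorname{dist}(g,E_s)=\min_{v\in E_s}\|g-v\|_1 .$$
Suppose updates are projected onto a fixed $E_s$, and noise $\sigma sz$ with $z\sim\mathcal N(0,I)$ is added to their sum. Averaged over $T$ rounds, the noise has $\ell_1$ norm of order $\lambda_0\|s\|_1$, where
$$\lambda_0=\frac{\sigma}{S\sqrt T}.$$
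The projection also discards $\operatorname{dist}(g,E_s)$ from each update. For a finite list $\mathcal G$ of vectors, the best trade-off at noise price $\lambda$ is
$$B_\lambda(\mathcal G)=\inf_{s\ge0}\Big\{\lambda\|s\|_1+\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\operatorname{dist}(g,E_s)\Big\}.\tag{1}$$
This benchmark may ignore coordinates, sacrifice outlying clients, and exploit any sparsity pattern. It chooses $s$ after seeing all the data and pays no privacy cost for doing so. *Can a private method match it, and can any private method beat it?*

## 3 Private Adaptive Federated Optimization

Fix a smallest scale $\tau\in(0,G]$ and let $\ell=2+\ln(dG/\tau)$.

> **Algorithm 1: Private FedOpt with learned clipping**
>
> **Input:** $x_0$, $\tau$, $\lambda$, $\sigma$, ServerOpt. Set $h_0=0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Set $s_t=\min\{G\sqrt d,\ \tau\exp(\max\{h_t,0\}/(\lambda T))\}$. Send $x_t,s_t$ to the cohort.
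> 2. Each client $i\in\mathcal S_t$ computes its update $g=g_i^t$ and splits it:
>    - Start with $J=[d]$. While some $j\in J$ has $s_{t,j}^2\ge|g_j|\,\|g_J\|_1$, remove $j$ from $J$.
>    - Set $r_i^t=g_J$, the discarded part.
>    - Send $u_i^t=\dfrac{g-r_i^t}{\sqrt\ell\,s_t}$ and the vote $c_i^t=\sqrt{\dfrac{|r_i^t|}{\|r_i^t\|_1}}$, with $c_i^t=0$ if $r_i^t=0$.
> 3. Draw independent $z_t,z_t'\sim\mathcal N(0,I)$ and set
> $$\hat g_t=\frac{\sqrt\ell\,s_t}{S}\Big(\sum_{i\in\mathcal S_t}u_i^t+\sigma z_t\Big),\qquad h_{t+1}=h_t+\frac1S\Big(\sum_{i\in\mathcal S_t}c_i^t+\sigma z_t'\Big).$$
> 4. Set $x_{t+1}=\text{ServerOpt}(x_t,\hat g_t)$.

Lemma 1 shows that $\|u_i^t\|_2\le 1$ and $\|c_i^t\|_2\le1$. Each round is therefore an ordinary Gaussian mechanism applied to a sum of vectors of norm at most $\sqrt2$.

From now on, $\mathcal G$ is the list of all $ST$ updates in the run. Define the average discarded mass and the largest scales by
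$$D=\frac1{ST}\sum_{t}\sum_{i\in\mathcal S_t}\|r_i^t\|_1,\qquad \bar s=\max_{t<T}s_t .$$
All proofs are in Appendix A.

**Theorem 1.** *Let $\lambda\ge\max\{1/T,\,2\sqrt\ell\,\lambda_0\}$. Let the updates be any vectors in $[-G,G]^d$, possibly depending on the entire past. With probability at least $1-\tau/(dG)$,*
$$D\le\ell\,B_\lambda(\mathcal G),\qquad \lambda\|\bar s\|_1\le13\,\ell\,B_\lambda(\mathcal G)+3\lambda d\tau .$$
*If also $\lambda\le1$, then $\mathbb ED\le\Psi$ and $\lambda\,\mathbb E\|\bar s\|_1\le13\Psi$, where*
$$\Psi=\ell\,\mathbb EB_\lambda(\mathcal G)+d\tau .$$

Theorem 1 holds for every client optimizer and every server optimizer. We apply it to two choices.

**Analysis for convex losses.** Let $\mathcal X=[-1,1]^d$ and $x_0\in\mathcal X$. Other boxes reduce to this one by an affine change of each coordinate. The server runs projected AdaGrad,
$$x_{t+1}=\Pi_{\mathcal X}\Big(x_t-\sqrt2\,\hat g_t\Big/\sqrt{\textstyle\sum_{k\le t}\hat g_k^2}\Big),\tag{2}$$
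and outputs $\bar x=\frac1T\sum_{t<T}x_t$.

**Theorem 2.** *Let the $F_i$ be convex, let Assumption 1 hold, and take $K=1$. If $\max\{1/T,2\sqrt\ell\lambda_0\}\le\lambda\le1$, then*
$$\mathbb Ef(\bar x)-\min_{\mathcal X}f\le\frac{2\sqrt2}{T}\,\mathbb E\sum_{j=1}^d\Big(\sum_t\bar g_{t,j}^2\Big)^{1/2}+60\Psi .$$

The first term is the usual bound for non-private AdaGrad. To show that the second is nearly unavoidable, fix a matrix $a\in[0,G]^{m\times d}$. Let $\mathcal F(a)$ be the class of convex problems on $\mathcal X$ in which every stochastic subgradient $g$ of client $i$ satisfies $|g|\le a_i$. Write $B_\lambda(a)$ for (1) applied to the rows $a_i$.

**Corollary 1.** *Let $\varepsilon\le1$ and $\delta\le1/e$. Run Algorithm 1 with (2), $K=1$, and*
$$S=m,\quad T=\lceil m^2\varepsilon^2\rceil,\quad \sigma=\frac{6\sqrt{T\ln(1/\delta)}}{\varepsilon},\quad \lambda=2\sqrt\ell\,\lambda_0 .$$
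*The algorithm is $(\varepsilon,\delta)$-DP on all inputs satisfying Assumption 1. For every $a$ and every problem in $\mathcal F(a)$,*
$$\mathbb Ef(\bar x)-\min_{\mathcal X}f=O\Big(\ell^{3/2}\sqrt{\ln(1/\delta)}\;B_{1/(m\varepsilon)}(a)+d\tau\Big).$$

None of these parameters depends on $a$. The next result allows the algorithm to depend on $a$ arbitrarily.

**Theorem 3.** *Let $m\ge2$, $\varepsilon\le1$, $\delta\le1/(200m)$, and let $a$ be any matrix as above. Consider any algorithm with output $x\in\mathcal X$ that is $(\varepsilon,\delta)$-DP for neighbors within $\mathcal F(a)$. There is a problem in $\mathcal F(a)$, with linear losses, on which*
$$\mathbb Ef(x)-\min_{\mathcal X}f\ \ge\ \frac{B_{1/(m\varepsilon)}(a)}{2700\,\lceil\log_2m\rceil^{3/2}} .$$

**Remark 1.** The private minimax error on $\mathcal F(a)$ is thus $B_{1/(m\varepsilon)}(a)$, up to logarithmic factors and the term $d\tau$. That term can be made polynomially small at logarithmic cost. Publishing word frequencies, gradient scales, or even every client's vocabulary cannot improve the rate by more than these factors.

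**Analysis for nonconvex losses.** We now minimize over $\mathbb R^d$, using sign descent with momentum (Bernstein et al., 2018) at the server:
$$p_t=(1-\alpha)p_{t-1}+\alpha\hat g_t,\qquad x_{t+1}=x_t-\eta\operatorname{sign}(p_t),\qquad p_{-1}=0 .$$

**Theorem 4.** *Let Assumptions 1–3 hold, let $f(x_0)-\inf f\le\Delta$, and put $\nu=\sum_j(\sigma_{g,j}^2+\sigma_{l,j}^2/K)^{1/2}$. Take $\alpha\in[1/T,1]$, $\eta=\sqrt{\alpha\Delta/(LT)}$ and $\max\{1/T,\,2\sigma\sqrt{\ell\alpha}/S\}\le\lambda\le1$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_1=O\Big(\sqrt{\frac{L\Delta}{\alpha T}}+\nu\sqrt{\frac\alpha S}+\eta_lKLG+\Psi\Big).$$

The first three terms are those of the non-private analysis. Privacy again adds only $O(\Psi)$.

**Discussion.**

(i) **Common scales.** Suppose every row of $a$ equals $b$. For $I\subseteq[d]$, take $s_j=b_j^{2/3}(\sum_{k\in I}b_k^{2/3})^{1/2}$ on $I$ and zero elsewhere. This gives
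$$B_\lambda(a)\le\lambda\Big(\sum_{j\in I}b_j^{2/3}\Big)^{3/2}+\sum_{j\notin I}b_j .\tag{3}$$
The case $I=[d]$ has the form of the privacy term that Asi et al. (2021) obtain with known scales. We obtain it for unknown $b$, and for the best $I$.

(ii) **Sparse features.** Suppose $a$ is binary, each client has at most $k$ words, and a fraction $\pi_j$ of clients has word $j$. Choosing each $s_j\in\{0,\sqrt k\}$ gives $B_\lambda(a)\le\sum_j\min\{\pi_j,\lambda\sqrt k\}$. The vocabulary may be far larger than the number of clients.

(iii) **Cross-device use.** Clients keep no state, and the server needs only sums, so secure aggregation applies. The split takes one sort by $s_j^2/|g_j|$. Communication is twice that of FedAvg. Theorems 1, 2 and 4 hold for every cohort size.

(iv) **Scope.** Optimality is in the worst case over $\mathcal F(a)$, separately for each $a$. Extra structure, such as low-rank gradients, may permit smaller error. We claim no lower bound for Theorem 4, and we have not optimized the logarithms or the number of rounds.

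## 4 Comparison with Server-Only Adaptivity

The direct way to privatize FedAdam, FedYogi or FedAdagrad is to clip to a ball and leave all adaptivity to the server. Call a method *server-only* if in round $t$ it observes only
$$\sum_{i\in\mathcal S_t}\frac{g_i^t}{\max\{\gamma_t,\|g_i^t\|_2\}}+\sigma z_t .$$
It may choose $x_t$, $\eta_l$, $K$, the radius $\gamma_t>0$ and its output in $\mathcal X$ as arbitrary randomized functions of past observations.

**Theorem 5.** *Let every row of $a$ equal $b\ne0$. Every server-only method, even one that knows $b$, has expected error at least*
$$0.3\sum_{j:\ b_j\le\lambda_0\|b\|_2}b_j$$
*on some problem in $\mathcal F(a)$.*

Table 1 compares this with Corollary 1 and (3), for $\lambda_0\le 1$. We use the parameters of Corollary 1, so $\lambda_0$ is of order $\sqrt{\ln(1/\delta)}/(m\varepsilon)$. Under the same privacy accounting, a server-only method may use $\sigma/\sqrt2$, which changes only constants.

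| Gradient bounds | Any server-only method | Algorithm 1 |
|---|---|---|
| $b=(1,\lambda_0,\dots,\lambda_0)$, $d=1+\lceil\lambda_0^{-2/3}\rceil$ | $\gtrsim\lambda_0^{1/3}$ | $\lesssim\lambda_0$ |
| $b_j=j^{-p}$, $1<p<3/2$ | $\gtrsim\lambda_0^{(p-1)/p}$ | $\lesssim\lambda_0^{2(p-1)}$ |
| $b_j=j^{-p}$, $p\ge3/2$ | $\gtrsim\lambda_0^{(p-1)/p}$ | $\lesssim\lambda_0$ |

*Table 1: Errors up to logarithms and constants depending on $p$, with $G=1$ and $\tau=\lambda_0/d$. The last two rows take $d\ge4\lambda_0^{-1/p}$. In (3), the second row uses $I=\{j\in[d]:j\le\lambda_0^{-2}\}$ and the others use $I=[d]$.*

In the first row, the gap is of order $d$ up to logarithms. The other rows show a polynomial gap for every summable power law.

## 5 Conclusion

For convex problems over a box, adapting to unknown per-coordinate structure under privacy costs only logarithmic factors. The adaptivity must act before clipping, and one extra vector in each direction is enough. We leave open the corresponding statements for Euclidean domains and non-diagonal preconditioners, as well as an empirical evaluation.

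## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS, 2016.
- Amin, Kulesza, Muñoz, Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. ICML, 2019.
- Andrew, Thakkar, McMahan, Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.
- Asi, Duchi, Fallah, Javidbakht, Talwar. Private adaptive gradient methods for convex optimization. ICML, 2021.
- Aumüller, Lebeda, Nelson, Pagh. PLAN: Variance-aware private mean estimation. PoPETs, 2024.
- Bassily, Smith, Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- Bernstein, Wang, Azizzadenesheli, Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
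- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Cutkosky, Mehta. Momentum improves normalized SGD. ICML, 2020.
- Dagan, Jordan, Yang, Zakynthinou, Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.
- Duchi, Hazan, Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- Duchi, Jordan, McMahan. Estimation, optimization, and parallelism when data is sparse. NeurIPS, 2013.
- Ganesh, McMahan, Thakurta. On design principles for private adaptive optimizers. Preprint, 2025.
- Gopi, Gulhane, Kulkarni, Shen, Shokouhi, Yekhanin. Differentially private set union. ICML, 2020.
- Kairouz, Ribero, Rush, Thakurta. (Nearly) dimension independent private ERM with AdaGrad rates via publicly estimated subspaces. COLT, 2021.
- Li, Zaheer, Reddi, Smith. Private adaptive optimization with side information. ICML, 2022.
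- Li, Zaheer, Liu, Reddi, McMahan, Smith. Differentially private adaptive optimization with delayed preconditioners. ICLR, 2023.
- Liu, Suresh, Zhu, Kairouz, Gruteser. Algorithms for bounding contribution for histogram estimation under user-level privacy. ICML, 2023.
- McMahan, Ramage, Talwar, Zhang. Learning differentially private recurrent language models. ICLR, 2018.
- McMahan, Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
- Pichapati, Suresh, Yu, Reddi, Kumar. AdaCliP: Adaptive clipping for private SGD. Preprint, 2019.
- Reddi, Charles, Zaheer, Garrett, Rush, Konečný, Kumar, McMahan. Adaptive federated optimization. ICLR, 2021.
- Steinke, Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- Tasnim, Sankar, Kosut. DP-MacAdam: Differentially private mechanism with adaptive clipping and adaptive momentum. arXiv:2606.05435, 2026.

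## A Proof of Results

### A.1 Main Challenges

The objective in (1) is not convex in $s$. For $g=(1,1)$ and $s\le 1$, the distance is $2-\|s\|_2$. Online convex optimization therefore does not apply directly. We use instead one inequality, Lemma 1(c), through which a single unit-norm vote bounds the discarded mass against every ellipsoid at once.

The lower bound must handle a matrix with no symmetry. We show that half the mass of any matrix fits in a certain ellipsoid. The other half supports a hard instance whose error is comparable to the cost of that ellipsoid, or to the entire mass.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $s\ge\tau$ and $\|g\|_\infty\le G$, and let $r,u,c$ be produced by step 2. Then:*

*(a) $\|u\|_2\le1$ and $\|c\|_2\le1$.*

*(b) $\langle s,c\rangle\le\|r\|_1$, and $c_j>0$ implies $s_j<G\sqrt d$.*

*(c) For every $s^*\ge0$, $\ \|r\|_1\le\langle s^*,c\rangle+\frac32\operatorname{dist}(g,E_{s^*})$.*

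*Proof.* (a) The claim for $c$ is immediate. Let $j_1,j_2,\dots$ be the removed coordinates, and let $M_k$ be $\|g_J\|_1$ just before $j_k$ is removed. Then $M_1\le dG$ and $M_{k+1}=M_k-|g_{j_k}|$. We bound $\sum_kg_{j_k}^2/s_{j_k}^2$.

The coordinates with $M_k\le\tau$ have total mass at most $\tau$. Since $s\ge\tau$, they contribute at most $1$. For the others, the removal rule gives
$$\frac{g_{j_k}^2}{s_{j_k}^2}\le\frac{|g_{j_k}|}{M_k}=1-\frac{M_{k+1}}{M_k}.$$
The last such term is at most $1$. Each earlier one is at most $\ln(M_k/M_{k+1})$ with $M_{k+1}>\tau$, so together they contribute at most $\ln(dG/\tau)$. The total is at most $\ell$.

For (b) and (c), we may assume $\rho=\|r\|_1>0$.

(b) Each $j$ left in $J$ has $s_j^2<|r_j|\rho\le dG^2$. Hence $s_jc_j\le\sqrt{|r_j|\rho}\sqrt{|r_j|/\rho}=|r_j|$.

(c) Let $v=s^*y$, with $\|y\|_2\le1$, be a point of $E_{s^*}$ nearest to $r$. By Lemma 3 we may take each $v_j$ between $0$ and $r_j$, so that $\|v\|_1=\rho-\operatorname{dist}(r,E_{s^*})$. Then
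$$|v_j|\le|v_j|^{2/3}|r_j|^{1/3}=\rho^{1/3}(s_j^*c_j)^{2/3}|y_j|^{2/3}.$$
Hölder's inequality gives $\|v\|_1\le\rho^{1/3}\langle s^*,c\rangle^{2/3}$. Using $w^{3/2}\ge1+\frac32(w-1)$ for $w\ge0$,
$$\langle s^*,c\rangle\ge\rho\Big(\frac{\|v\|_1}{\rho}\Big)^{3/2}\ge\rho-\tfrac32\operatorname{dist}(r,E_{s^*}).$$
Finally, $\operatorname{dist}(r,E_{s^*})\le\operatorname{dist}(g,E_{s^*})$ by Lemma 3. ∎

Put $\Theta=\lambda T\ge1$. Let $\bar c_t\in[0,1]^d$ be the average vote in round $t$, and let $C_t=\sum_{k<t}\bar c_k$. Each coordinate of $h_t-C_t$ is a Gaussian random walk with step variance $\sigma^2/S^2$. The maximal inequality and a union bound give
$$\Pr\Big[\max_{t\le T}\|h_t-C_t\|_\infty>\Theta\Big]\le2d\,e^{-\lambda^2/(2\lambda_0^2)}\le2d\,e^{-2\ell}\le\frac\tau{dG}.$$
We work on the complementary event. By Lemma 1(b), the cap in step 1 is inactive in any coordinate that receives a vote. Therefore
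$$\bar c_{t,j}>0\quad\Longrightarrow\quad \tau e^{C_{t,j}/\Theta-1}\le s_{t,j}<G\sqrt d .\tag{4}$$

**Bounding $D$.** Apply (4) in the last round in which $j$ receives a vote, if there is one. This gives
$$C_{T,j}\le\Theta\big(1+\ln(G\sqrt d/\tau)\big)+1\le\ell\Theta .$$
Averaging Lemma 1(c) over all updates yields, simultaneously for all $s^*\ge0$,
$$D\le\ell\lambda\|s^*\|_1+\frac3{2|\mathcal G|}\sum_{g\in\mathcal G}\operatorname{dist}(g,E_{s^*}).$$
Since $\ell\ge2$, we get $D\le\ell B_\lambda(\mathcal G)$.

**Bounding $\bar s$.** We have $\bar s_j\le e\tau e^{C_{T,j}/\Theta}$. By (4) and the inequality $e^w-1\le(e-1)w$ on $[0,1]$,
$$\tau e^{C_{T,j}/\Theta}=\tau+\sum_t\tau e^{C_{t,j}/\Theta}\big(e^{\bar c_{t,j}/\Theta}-1\big)\le\tau+\frac{e(e-1)}\Theta\sum_ts_{t,j}\bar c_{t,j}.$$
Sum over $j$, and use $e^2(e-1)<13$ and Lemma 1(b):
$$\lambda\|\bar s\|_1\le3\lambda d\tau+\frac{13}T\sum_t\langle s_t,\bar c_t\rangle\le3\lambda d\tau+13D .$$

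**Expectations.** We always have $D\le dG$ and $\|\bar s\|_1\le d^{3/2}G$. The exceptional event therefore contributes at most $\tau$ to $\mathbb ED$ and at most $\sqrt d\,\tau$ to $\mathbb E\|\bar s\|_1$. For $\lambda\le1$ the stated bounds follow. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Let $\bar r_t$ be the cohort average of the discarded parts, so that $\sum_t\|\bar r_t\|_1\le TD$. Step 3 gives
$$\hat g_t=\bar g_t-\bar r_t+\zeta_t,\qquad \zeta_t=\frac{\sigma\sqrt\ell}{S}\,s_tz_t .\tag{5}$$
Given the past, $\zeta_t$ has mean zero and the mean of $\bar g_t$ is a subgradient of $f$ at $x_t$. For a minimizer $x^*$, convexity and Lemma 5 give
$$\mathbb Ef(\bar x)-f(x^*)\le\frac1T\,\mathbb E\sum_t\langle\hat g_t+\bar r_t,x_t-x^*\rangle\le\frac{2\sqrt2}T\,\mathbb E\sum_j\Big(\sum_t\hat g_{t,j}^2\Big)^{1/2}+2\,\mathbb ED .$$
By the triangle inequality,
$$\Big(\sum_t\hat g_{t,j}^2\Big)^{1/2}\le\Big(\sum_t\bar g_{t,j}^2\Big)^{1/2}+\sum_t|\bar r_{t,j}|+\Big(\sum_t\zeta_{t,j}^2\Big)^{1/2}.$$
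By Lemma 4, the last term has expectation at most $3(\sigma\sqrt{\ell T}/S)\,\mathbb E\bar s_j\le\frac32\lambda T\,\mathbb E\bar s_j$. By Theorem 1, the terms other than the AdaGrad term sum to at most
$$(2+2\sqrt2)\,\mathbb ED+3\sqrt2\,\lambda\,\mathbb E\|\bar s\|_1\le(2+41\sqrt2)\Psi\le60\Psi .\qquad∎$$

**Privacy in Corollary 1.** We use three facts from Bun & Steinke (2016):

- Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $w$ is $w^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

By Lemma 1(a), each round has sensitivity at most $2\sqrt2$. Hence $\rho=4T/\sigma^2=\varepsilon^2/(9\ln(1/\delta))$, and the resulting privacy parameter is at most $\varepsilon^2/9+2\varepsilon/3\le\varepsilon$.

**Accuracy in Corollary 1.** Let $\bar a$ be the average row of $a$. Since $\lambda=12\sqrt{\ell\ln(1/\delta)}/(m\varepsilon)$, Lemma 3 gives
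$$B_\lambda(a)\le12\sqrt{\ell\ln(1/\delta)}\,B_{1/(m\varepsilon)}(a).$$
If $\lambda>1$, every point of $\mathcal X$ has error at most $2\|\bar a\|_1\le2B_1(a)\le2B_\lambda(a)$.

Otherwise $m\varepsilon\ge1$ and $\lambda\ge1/T$, so Theorem 2 applies. Each client appears once per round with $|g_i^t|\le a_i$, so $B_\lambda(\mathcal G)\le B_\lambda(a)$. The AdaGrad term is at most $2\sqrt2\|\bar a\|_1/(m\varepsilon)$, which is at most $2\sqrt2B_{1/(m\varepsilon)}(a)$ by Lemma 3. ∎

### A.4 Proof of Theorem 3

Fix the algorithm, and let $R$ be the supremum of its expected error over linear problems in $\mathcal F(a)$.

Consider any nonzero matrix $0\le r\le a$, with row sums $\rho_i$, column sums $W_j$ and total mass $M$. To each positive entry assign the score
$$\kappa_{ij}=\frac{W_j}{\sqrt{r_{ij}\rho_i}} .$$
Let $\kappa$ be a median of the scores, weighted by $r_{ij}$. Thus each of the sets $\{\kappa_{ij}\le\kappa\}$ and $\{\kappa_{ij}\ge\kappa\}$ has mass at least $M/2$. Entries of the second set satisfy $r_{ij}\le\sqrt{r_{ij}\rho_i}\le W_j/\kappa$, so its mass is at most $mM/\kappa$. Hence $\kappa\le2m$.

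**Lemma 2.** *With $q=\min\{1,1/(30\varepsilon\kappa)\}$, we have $mR\ge qM/30$.*

*Proof.* Define
$$H_i=\{j:r_{ij}>0,\ \kappa_{ij}\le\kappa\},\qquad w_j=\sum_{i:\,j\in H_i}r_{ij},\qquad M'=\sum_jw_j\ge M/2 .$$
For $j\in H_i$ we have $w_j^2\le W_j^2\le\kappa^2r_{ij}\rho_i$. Therefore
$$\sum_{j\in H_i}w_j^2\le\kappa^2\rho_i^2 .\tag{6}$$

**The random problem.** Draw independent $\theta_j\in(-1,1)$ with density proportional to $(1-\theta^2)^{-7/8}$. Then $\theta_j^2\sim\mathrm{Beta}(\frac12,\frac18)$, so $\mathbb E\theta_j^2=4/5$. Given $\theta$, draw independent signs $\xi_{ij}$ with mean $\theta_j$. Independently, draw $A_i\sim\mathrm{Bernoulli}(q)$. Set
$$F_i(x)=-A_i\sum_{j\in H_i}r_{ij}\xi_{ij}x_j .$$
This problem lies in $\mathcal F(a)$. Let $x$ be the algorithm's output, and define
$$\Gamma=\frac1{M'}\sum_jw_j\,\mathbb E[\theta_jx_j].$$

Let $x^{(i)}$ be the output when $(A_i,\xi_i)$ is redrawn given $\theta$. Then $(\theta,x^{(i)})$ has the same law as $(\theta,x)$. Given $\theta$, the output $x^{(i)}$ is independent of $(A_i,\xi_i)$.

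Write $\mathbb E_i$ for expectation conditional on $A_i=1$. Let $\phi$ be a function of the output with values in $[0,U]$, which may also depend on $(\theta,\xi_i)$. Conditioning on $\theta$ and both inputs, and applying privacy, gives
$$e^{-\varepsilon}\mathbb E_i\phi(x^{(i)})-\delta U\le\mathbb E_i\phi(x)\le e^\varepsilon\mathbb E_i\phi(x^{(i)})+\delta U .\tag{7}$$

**Bounding $\Gamma$.** Fix $j$ and condition on $A$. The function $P(\vartheta)=\mathbb E[x_j\mid A,\theta_j=\vartheta]$ is a polynomial. Differentiating the likelihood of the signs that appear in the input gives
$$(1-\vartheta^2)P'(\vartheta)=\mathbb E\Big[x_j\sum_{i:\,j\in H_i}A_i(\xi_{ij}-\vartheta)\ \Big|\ A,\theta_j=\vartheta\Big].$$
Integration by parts gives
$$\int_{-1}^1P'(\vartheta)(1-\vartheta^2)^{1/8}\,d\vartheta=\frac14\int_{-1}^1\vartheta P(\vartheta)(1-\vartheta^2)^{-7/8}\,d\vartheta .$$
Average over $A$, multiply by $w_j$ and sum over $j$. We obtain
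$$\Gamma M'=4q\sum_i\mathbb E_iY_i(x),\qquad Y_i(x)=\sum_{j\in H_i}w_jx_j(\xi_{ij}-\theta_j).$$

By conditional independence, $Y_i(x^{(i)})$ has mean zero. By (6) and $\mathbb E(1-\theta_j^2)=1/5$, its second moment is at most $\kappa^2\rho_i^2/5$. Also $|Y_i|\le2M'$. Applying (7) to the positive and negative parts of $Y_i$ gives
$$\mathbb E_iY_i(x)\le\sinh(\varepsilon)\,\mathbb E_i|Y_i(x^{(i)})|+4\delta M'\le0.53\,\varepsilon\kappa\rho_i+4\delta M',$$
where we used $\sinh\varepsilon\le1.18\,\varepsilon$ for $\varepsilon\le1$. Since $\sum_i\rho_i=M\le2M'$,
$$\Gamma\le4.24\,q\varepsilon\kappa+16\delta m\le\frac{4.24}{30}+0.08<\frac14 .$$

**Bounding the error.** Put $Z_j=\sum_{i:\,j\in H_i}A_ir_{ij}\xi_{ij}$. Then
$$m\big(f(x)-\min_{\mathcal X}f\big)=\sum_j(|Z_j|-x_jZ_j),\qquad \mathbb E\sum_j|Z_j|\ge\mathbb E\sum_j\theta_jZ_j=\tfrac45qM' .$$
Let $\phi_i(x)=\sum_{j\in H_i}r_{ij}(1-x_j\xi_{ij})$, which takes values in $[0,2\sum_{j\in H_i}r_{ij}]$. We have
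$$\mathbb E\sum_jx_jZ_j=qM'-q\sum_i\mathbb E_i\phi_i(x).$$
Since $\mathbb E_i[x_j^{(i)}\xi_{ij}]=\mathbb E[\theta_jx_j]$, we also have $\sum_i\mathbb E_i\phi_i(x^{(i)})=(1-\Gamma)M'$. The left inequality in (7), with $\delta\le1/400$, now gives
$$mR\ge qM'\Big(\frac45-1+\frac{3}{4e}-2\delta\Big)\ge\frac{qM'}{15}\ge\frac{qM}{30}.\qquad∎$$

**Putting the pieces together.** We may assume $a\ne0$. Let $n=\lceil\log_2m\rceil$. Start with $r=a$, and repeat the following at most $n$ times, recomputing $W,M,\kappa,q$ each time.

If $r=0$ or $q=1$, stop. By Lemma 2, the remaining mass is then at most $30mR$.

Otherwise, in step $k$, set $s^{(k)}=W/\kappa$. By Lemma 2,
$$\|s^{(k)}\|_1=M/\kappa=30\,\varepsilon qM\le900\,\varepsilon mR .$$
Delete all entries with $\kappa_{ij}\ge\kappa$, which removes at least half the mass. A deleted entry satisfies $(s_j^{(k)})^2\ge r_{ij}\rho_i$. So in each row $i$, the entries deleted in this step satisfy
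$$\sum_j\frac{r_{ij}^2}{(s_j^{(k)})^2}\le\sum_j\frac{r_{ij}}{\rho_i}\le1 .$$

If all $n$ steps are executed, the remaining mass is at most $M_0/m$, where $M_0$ is the mass of $a$. In the first step $q\ge1/(60m)$, so Lemma 2 gives $M_0/m\le1800\,mR$. In every case, the remaining mass is at most $1800\,mR$.

Let $s=\sqrt n\sum_ks^{(k)}$. The deleted part of each row lies in $E_s$. Therefore
$$B_{1/(m\varepsilon)}(a)\le\frac{900\,n^{3/2}\varepsilon mR}{m\varepsilon}+1800R\le2700\,n^{3/2}R .$$
The argument uses only finitely many problems, so $R$ may be replaced by the maximum error over them. One of them attains the claimed bound. ∎

### A.5 Proof of Theorem 4

We follow the momentum argument of Cutkosky & Mehta (2020). Let $e_t=p_t-\nabla f(x_t)$. We have $\langle\nabla f(x_t),\operatorname{sign}p_t\rangle\ge\|\nabla f(x_t)\|_1-2\|e_t\|_1$. Smoothness and telescoping give
$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_1\le\frac\Delta{\eta T}+\frac{L\eta}2+\frac2T\sum_t\mathbb E\|e_t\|_1 .\tag{8}$$

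Write $\bar g_t-\nabla f(x_t)=N_t+Q_t$. Here $Q_t$ is the average of $\nabla F_i(x_{i,k}^t)-\nabla F_i(x_t)$ over the cohort and its local iterates $x_{i,k}^t$. These iterates stay within $\eta_lKG$ of $x_t$ in $\ell_\infty$, so $\|Q_t\|_1\le\eta_lKLG$.

The term $N_t$ is the cohort sampling error plus an average of $SK$ martingale differences. Given the past, it has mean zero, and its coordinate $j$ has variance at most $(\sigma_{g,j}^2+\sigma_{l,j}^2/K)/S$.

Set $x_{-1}=x_0$ and $e_{-1}=-\nabla f(x_0)$. By (5),
$$e_t=(1-\alpha)\big(e_{t-1}+\nabla f(x_{t-1})-\nabla f(x_t)\big)+\alpha(N_t+Q_t-\bar r_t+\zeta_t).$$
Unroll this recursion. The weights $\alpha(1-\alpha)^{t-k}$, for $k\le t$, sum to at most $1$ over either index, and their squares sum to at most $\alpha$. Use orthogonality for the $N_k$, Lemma 4 for the $\zeta_k$, and the triangle inequality for the rest:
$$\frac1T\sum_t\mathbb E\|e_t\|_1\le\frac{\|\nabla f(x_0)\|_1}{\alpha T}+\frac{L\eta}\alpha+\nu\sqrt{\frac\alpha S}+\eta_lKLG+\mathbb ED+\frac{3\sigma\sqrt{\ell\alpha}}S\,\mathbb E\|\bar s\|_1 .$$
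Since $\alpha\ge1/T$, Theorem 1 applies, and the last two terms total at most $21\Psi$. Smoothness gives $\|\nabla f(x_0)\|_1\le\sqrt{2L\Delta}$. Substituting into (8) with the stated $\eta$ completes the proof. ∎

### A.6 Proof of Theorem 5

Draw $\xi$ uniformly from $\{-1,1\}^d$, and give every client the loss $-\langle\xi b,x\rangle$ with exact gradients. Every update equals $-\xi b$, whatever $x_t$, $\eta_l$ and $K$ are. The server observes
$$-\omega_tS\,\frac{\xi b}{\|b\|_2}+\sigma z_t,\qquad \omega_t=\min\{1,\|b\|_2/\gamma_t\}.$$
This can be simulated from the observation with $\omega_t=1$: multiply it by $\omega_t$ and add independent noise of variance $(1-\omega_t^2)\sigma^2$. We may therefore assume $\omega_t=1$.

The coordinates are then independent, and a sufficient statistic for $\xi_j$ has law $\mathcal N\big(\xi_jb_j/(\lambda_0\|b\|_2),1\big)$. If $b_j\le\lambda_0\|b\|_2$, then $\mathbb E[\xi_jx_j]$ is at most the total variation distance between $\mathcal N(1,1)$ and $\mathcal N(-1,1)$, which is below $0.7$. The error is $\sum_jb_j(1-\xi_jx_j)$, and every term is nonnegative. Averaging over $\xi$ proves the claim. ∎

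### A.7 Auxiliary Lemmas

**Lemma 3.** *Some point $v\in E_s$ nearest to $g$ has each $v_j$ between $0$ and $g_j$. If $|g'|\le|g|$, then $\operatorname{dist}(g',E_s)\le\operatorname{dist}(g,E_s)$. Moreover, $B_\lambda\le B_{k\lambda}\le kB_\lambda$ for $k\ge1$, and $B_\lambda(\mathcal G)\ge\frac\lambda{|\mathcal G|}\sum_{g\in\mathcal G}\|g\|_1$ for $\lambda\le1$.*

*Proof.* The set $E_s$ is closed under changing signs and decreasing absolute values of coordinates. This gives the first claim. For the second, compare $g'$ with $\operatorname{sign}(g')\min\{|g'|,|v|\}$. The third is immediate from (1). The last follows from $\|g\|_1\le\|s\|_1+\operatorname{dist}(g,E_s)$. ∎

**Lemma 4.** *For $k=1,\dots,n$, let $z_k$ be standard Gaussian and independent of the past, and let $b_k$ be bounded and determined by the past. Put $V=\sum_kb_k^2$. Then both $|\sum_kb_kz_k|$ and $(\sum_kb_k^2z_k^2)^{1/2}$ have expectation at most $3\,\mathbb E\sqrt V$.*

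*Proof.* This is the classical stopping argument of Burkholder and Gundy. Let $X$ be either quantity. For $y>0$, form $X_y$ by replacing $b_k$ with $b_k\mathbf 1\{\sum_{k'\le k}b_{k'}^2\le y^2\}$. Then $\mathbb EX_y^2\le\mathbb E\min\{V,y^2\}$, and $X=X_y$ when $V\le y^2$. Hence
$$\Pr[X>y]\le\Pr[V>y^2]+\mathbb E\min\{V/y^2,1\}.$$
Integrating over $y>0$ gives $\mathbb E\sqrt V+2\,\mathbb E\sqrt V$. ∎

**Lemma 5** (McMahan & Streeter, 2010; Duchi et al., 2011). *For any vectors $\hat g_t$ and any $x^*\in[-1,1]^d$, the iterates (2), with the convention $0/0=0$, satisfy*
$$\sum_t\langle\hat g_t,x_t-x^*\rangle\le2\sqrt2\sum_{j=1}^d\Big(\sum_t\hat g_{t,j}^2\Big)^{1/2}.$$
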